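# PIECEWISE SMOOTHNESS OF SPECTRAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous symmetric function and let $\lambda(\cdot)$ be the eigenvalue function on real symmetric matrices. The spectral function $f\circ\lambda$ inherits convexity, smoothness, and semismoothness from $f$, but it need not inherit piecewise smoothness. We determine exactly when it is piecewise $C^k$, $1\le k\le\infty$. The main results are as follows. (a) $f\circ\lambda$ is piecewise $C^k$ if and only if $f$ is locally a selection of finitely many *symmetric* $C^k$ functions. An equivalent condition is given on the Taylor polynomials of $f$. (b) If $f\circ\lambda$ is locally a selection, or the maximum, of $m$ arbitrary $C^k$ functions, then these can be replaced by at most $m$ *spectral* $C^k$ functions. (c) For $f\in C^1$, the gradient of $f\circ\lambda$ is piecewise $C^1$ if and only if $\nabla f$ is piecewise $C^1$ and all B-Jacobians of $\nabla(f\circ\lambda)$ are finite. Result (a), and (b) for selections, also hold for spectral operators. As an application, the proximal mapping of $\sum_i w_i\lambda_i$, where $w_1\ge\dots\ge w_n$, is piecewise smooth if and only if the weights are all distinct or all equal.

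**Key words.** symmetric function, spectral function, piecewise smooth function, continuous selection, B-Jacobian, Whitney extension

**AMS subject classifications.** 49J52, 15A18, 58C25, 90C22

## 1. Introduction.

Piecewise smooth functions are among the best understood nonsmooth functions. Near each point they are assembled from finitely many smooth ones, so that their generalized Jacobians and their inverse function theory can be described by finitely many matrices [8, 20]. Many symmetric functions used in optimization are of this kind. In this paper we ask which of them remain so when they are applied to the eigenvalues of a matrix.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices, $n\ge2$, and let $\lambda(X)$ be the vector of eigenvalues of $X$ in nonincreasing order. Let $\mathcal O$ and $\mathcal P$ be the groups of orthogonal and permutation matrices. Fix an open set $\Omega\subseteq\mathbb R^n$ invariant under $\mathcal P$, and put $\mathcal S_\Omega:=\lambda^{-1}(\Omega)$. We treat two cases together.

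- A function $g:\Omega\to\mathbb R$ is *symmetric* if $g(Px)=g(x)$ for all $P\in\mathcal P$. Its *lift* is the spectral function $g^\sharp:=g\circ\lambda$.
- A mapping $g:\Omega\to\mathbb R^n$ is *symmetric* if $g(Px)=Pg(x)$ for all $P\in\mathcal P$. Its *lift* is the spectral operator $g^\sharp(U\mathrm{Diag}[x]U^T):=U\mathrm{Diag}[g(x)]U^T$, $U\in\mathcal O$; see [6].

The lift of a continuous $g$ is continuous. The two cases are linked by Lewis's formula $\nabla(f\circ\lambda)=(\nabla f)^\sharp$ [11].

Lifting preserves convexity [4] and $C^k$ smoothness [1, 12, 21, 23]. Qi and Yang [15] proved that it preserves semismoothness and the $LC^1$ and $SC^1$ properties. Later transfer theorems concern partial smoothness [3], semismoothness of spectral operators [7], twice epi-differentiability [5], and abstract spectral decompositions [2].

Two classes of semismooth functions are singled out in [15]: the convex and the piecewise smooth ones. The second class, unlike the first, is not preserved. The projection onto the semidefinite cone is the lift of a piecewise linear mapping, yet its B-Jacobian can be infinite [13, 14]. Further obstructions to piecewise smoothness of general functions are given by Rockafellar [19] and by Qi and Tseng [16]. These results provide counterexamples and necessary conditions. To our knowledge, the piecewise smooth spectral functions have not been characterized.

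There is an evident way to produce them, namely, to lift a continuous selection of finitely many smooth *symmetric* functions. We prove that locally there is no other way (Proposition 3.3). The pieces of a spectral function need not be spectral, and averaging them over $\mathcal O$ destroys the selection property. Nevertheless, they can be replaced by spectral pieces of the same smoothness without increasing their number. The same proposition gives a test in terms of $g$ alone, which we call the mirror condition. For gradients, it shows that when $\nabla f$ is piecewise $C^1$, an infinite B-Jacobian is the only possible obstruction (Corollary 3.4).

In section 4 we obtain the corresponding results for finite maxima and for orthogonally invariant sets given by smooth inequalities under the Mangasarian–Fromovitz condition. Section 5 settles the separable and piecewise affine cases. It also shows that the analogous symmetrization statement is false for singular values of real square matrices.

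The proof rests on the fact that two eigenvalues can be exchanged by a continuous rotation. A finite set of limiting derivatives cannot move under such a rotation. We turn this observation into the estimates needed to glue each piece to its mirror images. The gluing adapts Whitney's extension method [24, 22].

Our notation is as follows. We write $\mathbb R^n_\downarrow$ for the cone of nonincreasing vectors and $x^\downarrow$ for the nonincreasing rearrangement of $x$. The transposition of $i$ and $j$ is $\sigma_{ij}\in\mathcal P$, and its *mirror* is the hyperplane $\{x_i=x_j\}$. Vectors and matrices carry the Euclidean and Frobenius norms, and $D^a$ is the derivative of order $a$. The groups act on mappings $h$ on $\mathbb R^n$ and $\Phi$ on $\mathcal S$ by
$$(P\cdot h)(x)=Ph(P^Tx),\qquad (U\cdot\Phi)(Y)=U\Phi(U^TYU)U^T,$$
where the outer factors are omitted in the scalar case. Thus $P\cdot g=g$ and $U\cdot g^\sharp=g^\sharp$. The restriction $\Phi^\flat(x)$ is $\Phi(\mathrm{Diag}[x])$ in the scalar case and the diagonal of this matrix otherwise. Hence $(g^\sharp)^\flat=g$.

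## 2. Miscellaneous.

This section contains the definitions and two auxiliary results.

### 2.1. Basic concepts.

**Definition 2.1.** Let $1\le k\le\infty$, and let $\Phi$ be continuous on a subset $A$ of a Euclidean space. Mappings $\Phi_1,\dots,\Phi_m$ of class $C^k$ on a full neighborhood of $z\in A$ are *$C^k$ pieces of $\Phi$ at $z$* if
$$\Phi(y)\in\{\Phi_1(y),\dots,\Phi_m(y)\}\quad\text{for all }y\in A\text{ near }z.$$
If $A$ is open and $\Phi$ has finitely many $C^k$ pieces at each point, then $\Phi$ is *piecewise $C^k$*, or $PC^k$.

For finite $k$, call a point *$k$-regular* if $\Phi$ is $C^k$ near it. Let $\partial_B^k\Phi(z)$ be the set of limits of $D^k\Phi(z^\nu)$ along $k$-regular points $z^\nu\to z$. For locally Lipschitz $\Phi$, the set $\partial_B^1\Phi(z)$ is contained in the usual B-Jacobian $\partial_B\Phi(z)$, which is formed from all points of differentiability. A $PC^1$ mapping is locally Lipschitz, and for it the two sets coincide [8, Sec. 4.6].

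**Lemma 2.2.** *Let $k$ be finite and let $\Phi$ be $PC^k$. Then the $k$-regular points are dense, the derivatives of $\Phi$ of order at most $k$ at these points are bounded on compact sets, and each $\partial_B^k\Phi(z)$ is finite.*

*Proof.* Near $z$, the finitely many closed sets $\{\Phi=\Phi_l\}$ cover the domain, so their interiors have dense union. By continuity, at any $k$-regular point near $z$ the derivatives of $\Phi$ up to order $k$ agree with those of some $\Phi_l$. The assertions follow. ∎

Now let $g$ be symmetric and $PC^k$ on $\Omega$, with $k$ finite. Call $x\in\Omega$ *generic* if it is $k$-regular and has distinct coordinates. Let $T_x$ be the Taylor polynomial of degree $k$ of $g$ at such a point. Then $\sigma_{ij}\cdot T_x$ is the Taylor polynomial of $g$ at $\sigma_{ij}x$.

**Definition 2.3.** The mapping $g$ satisfies the *mirror condition of order $k$* if, for all $i\ne j$ and $0\le a\le k$,
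$$D^a(T_x-\sigma_{ij}\cdot T_x)(x)=o\big(|x_i-x_j|^{k-a}\big)\quad\text{as }x_i-x_j\to0,\tag{1}$$
uniformly over generic $x$ in compact subsets of $\Omega$. For a $PC^\infty$ mapping, the mirror condition of order $\infty$ means that (1) holds for every finite order.

### 2.2. Lifts and partitions of unity.

We use the classical inequalities
$$\|x^\downarrow-y^\downarrow\|\le\|x-y\|,\qquad\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|.\tag{2}$$
For $i\ne j$, put $\xi=e_ie_j^T-e_je_i^T$ and $R_\theta=\exp(\theta\xi)$. The rotation $R_{\pi/2}$ equals $\sigma_{ij}$ up to the sign of a column. Therefore
$$(R_{\pi/2}\cdot\Phi)^\flat=\sigma_{ij}\cdot\Phi^\flat.\tag{3}$$

The next lemma is known for spectral functions [1, 21, 23], and for spectral operators when $k=1$ [6]. We include a proof covering both cases. It follows the inductive idea of [9, 21].

**Lemma 2.4.** *If $\varphi$ is symmetric and $C^k$ on $\mathbb R^n$, $1\le k\le\infty$, then $\varphi^\sharp$ is $C^k$ on $\mathcal S$.*

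*Proof.* Let $\pi$ be an orthogonal representation of $\mathcal O$ on a Euclidean space $V$. Let $\Gamma:\mathcal S\to V$ be a polynomial mapping with $\Gamma(UYU^T)=\pi(U)\Gamma(Y)$, and put $\gamma(x)=\Gamma(\mathrm{Diag}[x])$. We claim that
$$\max_{\|Y\|\le\rho}\|D^a\Gamma(Y)\|\le C\max_{b\le a}\ \max_{\|x\|\le\rho}\|D^b\gamma(x)\|,\tag{4}$$
with $C$ depending only on $a$ and $\pi$.

For $a=0$ this follows by diagonalizing $Y$. For the induction step, observe that $D\Gamma$ is a mapping of the same kind, with values in $\mathrm{Hom}(\mathcal S,V)$. At $Z=\mathrm{Diag}[x]$, its restriction to diagonal directions is $D\gamma(x)$. Differentiating the equivariance relation along $R_\theta$ gives
$$(x_j-x_i)\,D\Gamma(Z)[e_ie_j^T+e_je_i^T]=\pi'(\xi)\gamma(x).$$
The right-hand side therefore vanishes on the mirror. With $\bar x=(x+\sigma_{ij}x)/2$, we obtain
$$D\Gamma(Z)[e_ie_j^T+e_je_i^T]=\frac12\int_0^1\pi'(\xi)\,D\gamma\big(\bar x+t(x-\bar x)\big)[e_j-e_i]\,dt.$$
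The argument of $D\gamma$ is a linear contraction of $x$. Hence the $C^{a-1}$ norm of $x\mapsto D\Gamma(\mathrm{Diag}[x])$ on the ball is at most a constant times the $C^a$ norm of $\gamma$. The induction hypothesis for $D\Gamma$ now gives (4).

Symmetric polynomials $p$ have polynomial lifts. In the scalar case, $p$ is a polynomial in the power sums. In the vector case, $p_i$ is a polynomial, the same for every $i$, in $x_i$ and the power sums. For any finite $r\le k$, approximate $\varphi$ in $C^r$ on a ball by polynomials, and average these over $\mathcal P$. By (4), their lifts form a Cauchy sequence in $C^r$ on the corresponding ball of $\mathcal S$. The limit is $\varphi^\sharp$. ∎

**Lemma 2.5** (see [22, Chap. VI, Sec. 1]). *Let $K\subset\mathbb R^n$ be closed and nonempty, and put $d(y)=\operatorname{dist}(y,K)$. There is a locally finite, nonnegative $C^\infty$ partition of unity $\{\chi_\nu\}$ on $\mathbb R^n\setminus K$ whose supports have bounded overlap and which satisfies, for $y\in\operatorname{supp}\chi_\nu$,*
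$$\operatorname{diam}\operatorname{supp}\chi_\nu\le C\,d(y),\qquad\|D^a\chi_\nu(y)\|\le C_a\,d(y)^{-a}.$$

## 3. Piecewise smooth spectral functions and operators.

The main result of this section is Proposition 3.3. It depends on two lemmas. The first bounds all the quantities in (1) by the rate at which the highest derivative of $g^\sharp$ changes under rotation. The second converts an arbitrary piece into a symmetric one.

Fix $i\ne j$ and define
$$L\Phi:=\frac{d}{d\theta}(R_\theta\cdot\Phi)\Big|_{\theta=0}.$$
Explicitly, $L\Phi(Y)=D\Phi(Y)[Y\xi-\xi Y]$ in the scalar case, and the term $\xi\Phi(Y)-\Phi(Y)\xi$ is added in the matrix case. Thus $L$ is a first-order differential operator with polynomial coefficients. It preserves each space of homogeneous polynomials.

If $x$ is generic for $g$, then $G:=g^\sharp$ is $C^k$ near $\mathrm{Diag}[x]$, because simple eigenvalues and their eigenprojections are analytic. Put
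$$q_x(H):=\frac1{k!}D^kG(\mathrm{Diag}[x])[H,\dots,H].$$

**Lemma 3.1.** *Let $g$ be symmetric and $PC^k$, with $k$ finite. For generic $x$ and $0\le a\le k$,*
$$\|D^a(T_x-\sigma_{ij}\cdot T_x)(x)\|\le C\,\|Lq_x\|\,|x_i-x_j|^{k-a}.$$
*Here the norm of a polynomial is its maximum norm on the unit ball, and $C$ depends only on $n$ and $k$.*

*Proof.* Let $Z=\mathrm{Diag}[x]$, and let $\widehat T$ be the Taylor polynomial of degree $k$ of $G$ at $Z$. Then $\widehat T^\flat=T_x$. Since $LG=0$ near $Z$, we have $L\widehat T=L(\widehat T-G)$ there. So all derivatives of $L\widehat T$ of order less than $k$ vanish at $Z$. Moreover, $L\widehat T$ is a polynomial of degree at most $k$ whose homogeneous part of degree $k$ is $Lq_x$. These two facts imply
$$L\widehat T(Y)=(Lq_x)(Y-Z).$$
Integrating $\frac d{d\theta}(R_\theta\cdot\widehat T)=R_\theta\cdot L\widehat T$ gives
$$(R_{\pi/2}\cdot\widehat T-\widehat T)(Y)=\int_0^{\pi/2}(R_\theta\cdot Lq_x)\big(Y-R_\theta ZR_\theta^T\big)\,d\theta.\tag{5}$$
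The polynomial $R_\theta\cdot Lq_x$ is homogeneous of degree $k$ and has norm $\|Lq_x\|$. Also,
$$\|Z-R_\theta ZR_\theta^T\|\le\sqrt2\,|x_i-x_j|.$$
Differentiate (5) $a$ times at $Y=Z$, restrict to diagonal matrices, and use (3). ∎

**Lemma 3.2.** *Let $1\le k\le\infty$, and let $g$ be symmetric and $PC^k$ on $\Omega$ and satisfy the mirror condition of order $k$. Let $O\subset\mathbb R^n_\downarrow$ be a nonempty open subset of $\mathbb R^n$ whose closure $E$ is a compact subset of $\Omega$. Suppose that $h$ is a compactly supported $C^k$ mapping on $\mathbb R^n$ with $h=g$ on $E$. Then there are a symmetric $C^k$ mapping $\varphi$ on $\mathbb R^n$ and a constant $c$ such that*

(a) *$\varphi=g$ on $E$;*

(b) *each $\varphi(y)$ is a convex combination of those values $(P\cdot h)(y)$, $P\in\mathcal P$, for which $\operatorname{dist}(y,PE)\le c\operatorname{dist}(y,\mathcal PE)$.*

*Proof.* Put $r=k$ if $k$ is finite, and let $r\ge1$ be an arbitrary integer otherwise. Taylor polynomials will have degree $r$. We write "$h_1\equiv_t h_2$ at $y$" to mean
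$$D^a(h_1-h_2)(y)=o(t^{r-a})\quad\text{as }t\downarrow0,\qquad 0\le a\le r,$$
uniformly in the points and permutations under consideration. Replacing $t$ by a constant multiple does not affect this relation.

*Step 1: transpositions.* Let $x\in O$ and $\sigma=\sigma_{ij}$, and suppose that $\|y-x\|\le t$ and $|x_i-x_j|\le t$. The point $x$ is generic, and $T_x$ is also the Taylor polynomial of $h$ at $x$. Since $D^rh$ is uniformly continuous and $\|y-\sigma x\|\le3t$, Taylor's theorem gives
$$h\equiv_tT_x\quad\text{and}\quad\sigma\cdot h\equiv_t\sigma\cdot T_x\quad\text{at }y.$$
Expanding the polynomial $T_x-\sigma\cdot T_x$ about $x$ and using (1) gives $T_x\equiv_t\sigma\cdot T_x$ at $y$. Hence $h\equiv_t\sigma\cdot h$ at $y$.

*Step 2: arbitrary permutations.* Let $x\in O$, $\|y-x\|\le t$, and $\|Px-x\|\le t$. If $i$ and $j$ lie in the same cycle of $P$, then $|x_i-x_j|\le\sqrt n\,t$. Write $P=\sigma_1\cdots\sigma_s$, where $s<n$ and each transposition acts within a cycle of $P$. With $Q_p=\sigma_1\cdots\sigma_{p-1}$, we have
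$$h-P\cdot h=\sum_{p=1}^sQ_p\cdot(h-\sigma_p\cdot h).$$
Each $Q_p$ permutes indices within cycles, so $\|Q_p^Ty-x\|\le(n+1)t$. Step 1, applied at the points $Q_p^Ty$, shows that $h\equiv_tP\cdot h$ at $y$.

*Step 3: neighboring copies of $E$.* Put $d_P(y)=\operatorname{dist}(y,PE)$. We claim that
$$P\cdot h\equiv_tQ\cdot h\ \text{ at }y\qquad\text{whenever }d_P(y)\le t\text{ and }d_Q(y)\le t.\tag{6}$$
Choose $x,x'\in O$ with $\|y-Px\|\le2t$ and $\|y-Qx'\|\le2t$. Both $x$ and $x'$ are nonincreasing, so (2) gives $\|x-x'\|\le\|Px-Qx'\|\le4t$. Consequently $\|P^TQx-x\|\le8t$. Apply Step 2 at $P^Ty$ to the permutation $P^TQ$, and then act by $P$. This proves (6).

*Step 4: gluing.* Apply Lemma 2.5 to $K=\mathcal PE$. For each $\nu$, choose $y_\nu\in\operatorname{supp}\chi_\nu$ and $P_\nu\in\mathcal P$ with $d_{P_\nu}(y_\nu)=d(y_\nu)$. There is a constant $c\ge1$ such that $d_{P_\nu}\le c\,d$ on $\operatorname{supp}\chi_\nu$ for all $\nu$. Define
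$$\psi:=g\ \text{ on }K,\qquad\psi:=\sum_\nu\chi_\nu\,(P_\nu\cdot h)\ \text{ off }K.$$
This definition does not involve $r$.

For $0\le a\le r$, put $\psi_a=D^a\psi$ off $K$ and $\psi_a=D^a(P\cdot h)$ on $PE$. Letting $t\downarrow0$ in (6) shows that this is consistent on overlaps. Also $\psi_0=\psi$, because $P\cdot h=g$ on $PE$.

Let $y\notin K$, and choose $P$ with $d_P(y)=d(y)$. Apply Leibniz's rule to
$$\psi-P\cdot h=\sum_\nu\chi_\nu\,(P_\nu\cdot h-P\cdot h).$$
By Lemma 2.5 and (6),
$$\psi_a(y)-D^a(P\cdot h)(y)=o\big(d(y)^{r-a}\big).$$
Now fix $z\in QE$. Since $d(y)\le\|y-z\|$, another use of (6) yields
$$\psi_a(y)-D^a(Q\cdot h)(y)=o\big(\|y-z\|^{r-a}\big)\quad\text{as }y\to z.\tag{7}$$
For $y\in K$, (7) follows directly from (6). Thus each $\psi_a$ is continuous at $z$. For $a<r$, it is differentiable at $z$ with derivative $\psi_{a+1}(z)$. Hence $\psi$ is $C^r$ on $\mathbb R^n$, and therefore $C^k$.

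Finally, set $\varphi=\frac1{n!}\sum_{P\in\mathcal P}P\cdot\psi$. This mapping is symmetric and equals $g$ on $K$. Property (b) holds for $\psi$ by construction. It is preserved by the averaging because $d_{QP}(y)=d_P(Q^Ty)$ and $d$ is symmetric. ∎

We can now state the characterization.

**Proposition 3.3.** *Let $g$ be a continuous symmetric function or mapping on $\Omega$, let $G=g^\sharp$, and let $1\le k\le\infty$. The following are equivalent.*

(a) *$G$ is $PC^k$ on $\mathcal S_\Omega$.*

(b) *$g$ is $PC^k$, the values of $D^kG$ at $k$-regular points are bounded on compact subsets of $\mathcal S_\Omega$, and $\partial_B^kG(Y)$ is finite for every $Y\in\mathcal S_\Omega$. (If $k=\infty$, the last two requirements are imposed for every finite order.)*

(c) *$g$ is $PC^k$ and satisfies the mirror condition of order $k$.*

(d) *At every point of $\Omega$, $g$ has finitely many $C^k$ pieces that are defined and symmetric on $\mathbb R^n$.*

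*When these conditions hold, the following three numbers are equal for each $X\in\mathcal S_\Omega$:*

- *the least number of $C^k$ pieces of $G$ at $X$;*
- *the least number of such pieces of the form $\varphi^\sharp$, with $\varphi$ symmetric and $C^k$;*
- *the least number of $C^k$ pieces at $\lambda(X)$ of the restriction of $g$ to $\Omega\cap\mathbb R^n_\downarrow$.*

*Proof.* (a)⇒(b). If the $G_l$ are pieces of $G$ at $\mathrm{Diag}[x]$, then the $G_l^\flat$ are pieces of $g$ at $x$. The rest is Lemma 2.2.

(b)⇒(c). It suffices to treat finite $k$. By Lemma 3.1, we must show that $Lq_x\to0$ as $x_i-x_j\to0$, uniformly over generic $x$ in compact sets. Suppose this fails. By the boundedness in (b), there are generic points $x^\nu\to z\in\Omega$ such that
$$z_i=z_j,\qquad q_{x^\nu}\to q,\qquad Lq\ne0.$$
Identify symmetric $k$-linear mappings with homogeneous polynomials. Then $k!\,q\in\partial_B^kG(\mathrm{Diag}[z])$.

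For each $\theta$, the matrices $R_\theta\mathrm{Diag}[x^\nu]R_\theta^T$ are $k$-regular. They also converge to $\mathrm{Diag}[z]$, since $z_i=z_j$. The degree $k$ Taylor term of $G$ at these matrices is $R_\theta\cdot q_{x^\nu}$. Hence the whole curve $\theta\mapsto k!\,R_\theta\cdot q$ lies in $\partial_B^kG(\mathrm{Diag}[z])$. A continuous curve in a finite set is constant, so $Lq=0$. This is a contradiction.

(c)⇒(d). Let $\mu\in\Omega\cap\mathbb R^n_\downarrow$, and let $h_1,\dots,h_m$ be $C^k$ pieces at $\mu$ of the restriction of $g$ to $\Omega\cap\mathbb R^n_\downarrow$. Choose a closed ball $B\subset\Omega$ centered at $\mu$ such that the $h_l$ are defined near $B$ and the selection property holds on $B\cap\mathbb R^n_\downarrow$. Using a cutoff equal to one near $B$, we may assume that the $h_l$ are compactly supported on $\mathbb R^n$. Put
$$O_l=\operatorname{int}\{x\in B\cap\mathbb R^n_\downarrow:\ g(x)=h_l(x)\},\qquad E_l=\operatorname{cl}O_l.$$
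The set $B\cap\mathbb R^n_\downarrow$ is the closure of its interior. As in Lemma 2.2, it is therefore covered by the $E_l$. Discard those $l$ for which $\mu\notin E_l$. The remaining sets still cover a neighborhood of $\mu$ in $\mathbb R^n_\downarrow$.

Lemma 3.2 supplies symmetric $C^k$ mappings $\varphi_l$ with $\varphi_l=g$ on $E_l$. By symmetry,
$$g(x)\in\{\varphi_l(x)\}_l\qquad\text{whenever }x^\downarrow\text{ is sufficiently close to }\mu.\tag{8}$$
In view of (2), this proves (d) at every permutation of $\mu$.

(d)⇒(a). If the $\varphi_l$ are symmetric $C^k$ pieces of $g$ at $\lambda(X)$, then the $\varphi_l^\sharp$ are $C^k$ pieces of $G$ at $X$, by (2) and Lemma 2.4.

It remains to compare the three numbers. The first is at most the second. The second is at most the third by (8). Finally, by orthogonal invariance we may take $X=\mathrm{Diag}[\lambda(X)]$, and restriction to diagonal matrices shows that the third is at most the first. ∎

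*Remark.* The proposition can be applied at a single matrix. Suppose that $G$ has finitely many $C^k$ pieces at $X$. Every $Y$ with $\|\lambda(Y)-\lambda(X)\|<\delta$ is orthogonally similar to a matrix within $\delta$ of $X$. So (a) holds when $\Omega$ is replaced by $\{x:\|x^\downarrow-\lambda(X)\|<\delta\}$ with $\delta$ small.

For $k=1$ the criteria take a simple form. Below, $\partial f$ is the Clarke subdifferential, and
$$\mathcal A_{ij}(x):=\frac{(\nabla f(x))_i-(\nabla f(x))_j}{x_i-x_j}$$
is the divided difference occurring in the Hessian formula of Lewis and Sendov [12].

**Corollary 3.4.** *Let $f:\Omega\to\mathbb R$ be continuous and symmetric.*

(a) *$f\circ\lambda$ is $PC^1$ if and only if $f$ is $PC^1$ and $v_i=v_j$ whenever $v\in\partial f(z)$ and $z_i=z_j$.*

(b) *Suppose that $f$ is $C^1$ and $\nabla f$ is $PC^1$. Then the following are equivalent:*

  (i) *$\nabla(f\circ\lambda)$ is $PC^1$;*

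  (ii) *$\partial_B\nabla(f\circ\lambda)(Y)$ is finite for every $Y\in\mathcal S_\Omega$;*

  (iii) *for all $i\ne j$, uniformly over points $x$ generic for $\nabla f$ in compact subsets of $\Omega$,*
$$\big(\nabla^2f(x)-\mathcal A_{ij}(x)I\big)(e_i-e_j)\to0\quad\text{as }x_i-x_j\to0.$$

*Proof.* Write $\sigma=\sigma_{ij}=I-uu^T$, where $u=e_i-e_j$.

(a) For $g=f$ and $k=1$,
$$(T_x-\sigma\cdot T_x)(y)=\langle\nabla f(x),u\rangle\,(y_i-y_j).$$
So the mirror condition says that $\langle\nabla f(x),u\rangle\to0$. By compactness, this holds exactly when $\langle v,u\rangle=0$ for every limit $v$ of gradients at generic points tending to a point $z$ of the mirror. For a $PC^1$ function, the convex hull of these limits is $\partial f(z)$.

(b) The gradient $\nabla f$ is locally Lipschitz, hence so is $\nabla(f\circ\lambda)$ by [15, Prop. 4.3]. The boundedness in Proposition 3.3(b) is thus automatic, and (i) is equivalent to (ii).

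Now take $g=\nabla f$, and put $J=\nabla^2f(x)$ and $\zeta=Ju-\mathcal A_{ij}(x)u$. Direct calculation, using $J=J^T$, gives
$$(T_x-\sigma\cdot T_x)(x)=(x_i-x_j)\,\sigma\zeta,$$
$$D(T_x-\sigma\cdot T_x)=J-\sigma J\sigma=u\zeta^T+\zeta u^T-(u^T\zeta)\,uu^T.$$
Hence the mirror condition is equivalent to $\zeta\to0$, which is (iii). ∎

The hypothesis that $\nabla f$ be $PC^1$ in (b) is itself necessary for (i), by Proposition 3.3.

## 4. Finite maxima and spectral sets.

A representation as a maximum carries more information than a selection, because each piece must stay below the function. Lemma 3.2(b) shows that our construction respects this constraint. We first treat functions and then apply the result to sets.

**Proposition 4.1.** *Let $f:\Omega\to\mathbb R$ be continuous and symmetric, let $X\in\mathcal S_\Omega$ and $\mu=\lambda(X)$, and let $1\le k\le\infty$. For each $m$, the following are equivalent.*

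(a) *Near $X$, $f\circ\lambda$ is the maximum of at most $m$ functions of class $C^k$.*

(b) *Near $\mu$, $f$ is the maximum of at most $m$ functions of class $C^k$, and $f$ satisfies the mirror condition of order $k$ on some $\mathcal P$-invariant open neighborhood of $\mu$.*

(c) *Near $X$, $f\circ\lambda$ is the maximum of at most $m$ functions $\varphi_l\circ\lambda$, where each $\varphi_l$ is symmetric and $C^k$ on $\mathbb R^n$ and $\varphi_l(\mu)=f(\mu)$.*

*Proof.* We may assume that $X=\mathrm{Diag}[\mu]$. Statement (a) implies (b) by restriction to diagonal matrices, Proposition 3.3, and the remark following it. Statement (c) implies (a) by Lemma 2.4.

Assume (b), with $f=\max_lh_l$ near $\mu$. Carry out the construction leading to (8). Choose the ball $B$ and the cutoffs so that $h_l\le f$ on an open neighborhood $N$ of $B$. For each retained index, $\mu\in E_l$, so $\varphi_l(\mu)=f(\mu)$.

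By Lemma 3.2(b), $\varphi_l(y)$ is a convex combination of numbers $h_l(P^Ty)$ with
$$\operatorname{dist}(P^Ty,E_l)\le c\,\|y-\mu\|.$$
For $y$ near $\mu$, these points $P^Ty$ lie in $N$. Hence $h_l(P^Ty)\le f(P^Ty)=f(y)$, and so $\varphi_l\le f$ near $\mu$. Together with (8), this gives $f=\max_l\varphi_l$ near $\mu$. Statement (c) follows from (2). ∎

Call a system of inequalities $c_l\le0$, $l=1,\dots,m$, a *regular $C^k$ description* of a set $\mathcal C\subset\mathcal S$ at $X$ if it defines $\mathcal C$ near $X$, the functions $c_l$ are $C^k$ and vanish at $X$, and the Mangasarian–Fromovitz condition holds:
$$\langle\nabla c_l(X),H_0\rangle<0\quad\text{for some }H_0\in\mathcal S\text{ and all }l.$$

**Proposition 4.2.** *Let $1\le k\le\infty$, and let $\mathcal C\subset\mathcal S$ be invariant under orthogonal similarity. If $\mathcal C$ has a regular $C^k$ description at $X$ by $m$ inequalities, then it has one by at most $m$ inequalities $\varphi_l\circ\lambda\le0$, with $\varphi_l$ symmetric and $C^k$.*

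*Proof.* Take $X=\mathrm{Diag}[\mu]$ with $\mu=\lambda(X)$. The interior of the tangent cone of $\mathcal C$ at $X$ is the convex cone
$$\{H:\langle\nabla c_l(X),H\rangle<0\text{ for all }l\}.$$
It is invariant under the stabilizer of $X$ in $\mathcal O$. Averaging $H_0$ over this stabilizer produces an element $\mathrm{Diag}[b]$ of the cone, where $b_i=b_j$ whenever $\mu_i=\mu_j$.

For $Y=U\mathrm{Diag}[\lambda(Y)]U^T$ near $X$, put $\Delta(Y)=U\mathrm{Diag}[b]U^T$. This is a fixed linear combination of the spectral projections onto the eigenvalue clusters of $Y$. It is therefore well defined and analytic.

There is $\tau>0$ such that, for $Y$ near $X$, each function $t\mapsto c_l(Y+t\Delta(Y))$ has negative derivative on $[-\tau,\tau]$ and a unique zero $t_l(Y)$ there. By the implicit function theorem, $t_l$ is $C^k$. Thus
$$F(Y):=\max_lt_l(Y)=\min\{t\in[-\tau,\tau]:Y+t\Delta(Y)\in\mathcal C\}.$$
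The eigenvalues of $Y+t\Delta(Y)$ are the coordinates of $\lambda(Y)+tb$. So $F(Y)$ depends only on $\lambda(Y)$. Near $X$, it agrees with the lift of $f(x):=F(\mathrm{Diag}[x^\downarrow])$. Moreover, $\mathcal C=\{F\le0\}$ near $X$.

Proposition 4.1 gives $F=\max_l\varphi_l\circ\lambda$ near $X$, with $\varphi_l(\mu)=0$. For small $s>0$,
$$(\varphi_l\circ\lambda)(X+s\mathrm{Diag}[b])\le F(X+s\mathrm{Diag}[b])=-s.$$
Hence $\langle\nabla(\varphi_l\circ\lambda)(X),\mathrm{Diag}[b]\rangle\le-1$ for every $l$, and the new description is regular. ∎

## 5. Some examples.

The first three examples apply the criteria to familiar classes. The last two mark the limits of the results.

**Example 5.1 (Löwner operators).** Let $\phi:\mathbb R\to\mathbb R$ be continuous, and let $g(x)=(\phi(x_1),\dots,\phi(x_n))$. *Then $g^\sharp$ has finitely many $C^k$ pieces at $X$ if and only if $\phi$ is $PC^k$ near every simple eigenvalue of $X$ and $C^k$ near every multiple eigenvalue. In particular, a Löwner operator that is $PC^k$ on all of $\mathcal S$ is $C^k$.*

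For sufficiency, take disjoint intervals about the distinct eigenvalues. Choose one piece of $\phi$ on each, using $\phi$ itself at the multiple eigenvalues. After shrinking the intervals, every such choice extends to a $C^k$ function on $\mathbb R$. By Lemma 2.4, the resulting Löwner operators are $C^k$ pieces of $g^\sharp$ at $X$.

For necessity, restriction shows that $\phi$ is $PC^k$ near each eigenvalue. Suppose that $\lambda_i(X)=\lambda_j(X)$. It is enough to treat each finite order $k$. Let $\tau_s$ be the Taylor polynomial of $\phi$ at a $k$-regular point $s$ near $\lambda_i(X)$. The $i$th component of (1), with $x_i=s$ and $x_j=s'$, reads
$$\phi^{(a)}(s)-\tau_{s'}^{(a)}(s)=o(|s-s'|^{k-a}),\qquad0\le a\le k.$$
The derivatives $\phi^{(a)}$ are bounded by Lemma 2.2. They are therefore uniformly continuous on the dense set of regular points and extend to continuous functions $\phi_a$, with $\phi_0=\phi$. For $a<k$, the same estimate gives
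$$\phi_a(s)-\phi_a(s')-\phi_{a+1}(s')(s-s')=o(|s-s'|).$$
Thus $\phi_a'=\phi_{a+1}$, and $\phi$ is $C^k$ near $\lambda_i(X)$.

**Example 5.2 (piecewise affine mappings).** Let $g:\mathbb R^n\to\mathbb R^n$ be continuous and symmetric. Suppose that $\mathbb R^n$ is covered by finitely many $n$-dimensional closed convex polyhedra, called cells, on each of which $g$ is affine. *Then the following are equivalent: $g^\sharp$ is $PC^1$; $g^\sharp$ is $PC^\infty$; whenever a cell meets the mirror of $\sigma_{ij}$, its affine mapping $A$ satisfies $\sigma_{ij}\cdot A=A$.*

Indeed, at a generic point $x$, $T_x$ is the affine mapping of a cell containing $x$. If a cell misses a mirror, then $|x_i-x_j|$ is bounded below on compact subsets of that cell. So the last condition implies (1) for every order. Conversely, let $x$ tend from the interior of a cell to a point $z$ of the cell lying on the mirror. Then (1) with $k=1$ shows that the affine mapping $A-\sigma_{ij}\cdot A$ and its derivative vanish at $z$. Hence it is zero.

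Now let $C$ be a nonempty $\mathcal P$-invariant convex polyhedron. The projection onto $\lambda^{-1}(C)$ is the lift of the projection $\Pi_C$, as follows from (2). The cells of $\Pi_C$ are the sets $\Sigma+N_\Sigma$, where $\Sigma$ is a nonempty face and $N_\Sigma$ is the normal cone along its relative interior. On such a cell, $\Pi_C$ is the projection onto the affine hull of $\Sigma$ [18]. The cell contains $\Sigma$ and is mapped into $\Sigma$, and $\Pi_C$ maps each mirror into itself. So the cell meets a mirror exactly when $\Sigma$ does. We conclude:

*The projection onto $\lambda^{-1}(C)$ is $PC^1$, equivalently $PC^\infty$, if and only if every face of $C$ that meets a mirror is invariant under the corresponding transposition.*

For $C=\mathbb R^n_+$, a coordinate ray violates this condition. This recovers the known negative result for the semidefinite cone.

**Example 5.3 (weighted sums of eigenvalues).** Let $w_1\ge\dots\ge w_n$. *The proximal mapping of $Y\mapsto\sum_iw_i\lambda_i(Y)$ is $PC^\infty$ if the weights are all distinct or all equal. In every other case it is not $PC^1$.*

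The function is the support function of $\lambda^{-1}(C)$, where $C=\operatorname{conv}(\mathcal Pw)$; see [10]. By Moreau's decomposition, its proximal mapping is the identity minus the projection onto this set. By Rado's theorem [17], $C$ is defined by
$$\sum_{i\in S}x_i\le w_1+\dots+w_{|S|}\qquad(S\subseteq\{1,\dots,n\}),$$
with equality when $S=\{1,\dots,n\}$.

Suppose that the weights are distinct and that the constraint for $S$ is active at $z\in C$. Let $i\in S$ and $j\notin S$. Comparison with the constraints for $S\setminus\{i\}$ and $S\cup\{j\}$ gives
$$z_i\ge w_{|S|}>w_{|S|+1}\ge z_j.$$
Thus, if $z_i=z_j$, every constraint active at $z$ is invariant under $\sigma_{ij}$. So is every face containing $z$, and Example 5.2 applies. If all weights are equal, $C$ is a single point and the claim is immediate.

In the remaining case, there is $r$ such that either $w_r=w_{r+1}>w_{r+2}$ or $w_{r-1}>w_r=w_{r+1}$. The face
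$$\Sigma=\{x\in C:x_1+\dots+x_r=w_1+\dots+w_r\}$$
meets the mirror of $\sigma_{r,r+1}$ at $w$. It contains $\sigma_{r+1,r+2}w$ in the first case and $\sigma_{r-1,r}w$ in the second. In both cases $\sigma_{r,r+1}$ moves this point out of $\Sigma$, so the criterion fails.

For $n\ge3$ and $1\le r<n$, the proximal mapping of the sum of the $r$ largest eigenvalues is therefore not piecewise smooth. An arbitrarily small perturbation of the weights makes it piecewise $C^\infty$.

**Example 5.4 (symmetric Taylor series are not enough).** Corollary 3.4(a) is a test at the points of the mirrors. For gradients, the corresponding pointwise test is insufficient. Let $n=2$, $s=x_1+x_2$, and $v=x_1-x_2$. Put $\omega(s)=\exp(-1/s^2)$, with $\omega(0)=0$, and
$$f(x)=\big(\max\{0,|v|-\omega(s)\}\big)^2.$$
Then $f$ is symmetric and $C^1$, and $\nabla f$ is $PC^\infty$. The function vanishes near every point of the mirror except the origin. At the origin its pieces are $0$ and $(v\pm\omega(s))^2$, whose Taylor series $0$ and $v^2$ are symmetric.

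Nevertheless, along the curve $v=2\omega(s)$, $s\ne0$, we have, with $u=e_1-e_2$,
$$u^T\big(\nabla^2f(x)-\mathcal A_{12}(x)I\big)u=4\big(f_{vv}-f_v/v\big)=4.$$
By Corollary 3.4(b), $\nabla(f\circ\lambda)$ is not $PC^1$.

**Example 5.5 (singular values).** On real $n\times n$ matrices, the product of the singular values is $|\det Y|$. It is a selection of the two polynomials $\pm\det Y$ and is invariant under $Y\mapsto UYV$ for $U,V\in\mathcal O$. Consider the line
$$Y(t)=\mathrm{Diag}[1,\dots,1,t].$$
Every invariant $C^1$ function is even along this line and has derivative zero at $t=0$, whereas $|\det Y(t)|=|t|$. Hence $|\det|$ has no finite family of invariant $C^1$ pieces at $Y(0)$. The symmetrization in Proposition 3.3 thus does not follow from compactness of the group. It depends on the rotations $R_\theta$, which realize each transposition while fixing its mirror pointwise.
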